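# Second-Order Complexity Theory for Long Neural-Network Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network means iterating an optimizer, so its complexity depends on how the cost grows with the number $k$ of updates. Maruyama (2026) showed that backpropagation and any fixed number of updates are computable in second-order polynomial time ($\mathrm{FP}_2$). This paper allows exponentially many updates, with $k$ written in binary. We consider cyclically ordered mini-batch losses of Gevrey regularity, which include dense, convolutional, and attention networks with the usual smooth activations. We compute the $k$th iterate to accuracy $2^{-n}$ in time polynomial in $n$, $\log k$, the architecture size, and a scaled training horizon. The result covers SGD, heavy-ball and Nesterov momentum, and RMSProp and Adam with a radicand bounded away from zero, uniformly in the decay parameters. Standard Adam has no such radicand bound, and we show that its deterministic complexity on inputs of size $S$ is $2^{\Theta(\log^2 S)}$. The lower bound is unconditional for oracle losses, and it holds for explicit polynomial losses under the exponential time hypothesis. Finally, Gevrey regularity is the exact threshold for polynomial time among classes defined by log-convex derivative bounds, and Maruyama's $\Omega(2^{n/2})$ query bound for $C^2$ gradient flow improves to the optimal $\Theta(2^n)$.

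## 1 Introduction

The parameters of a trained network are the last term of a long recurrence. Each step calls backpropagation, updates some running averages, and moves the parameters slightly. The usual cost estimate multiplies the cost of one step by the number of steps. This estimate ignores the precision that the steps require, and it presumes that every step must be executed.

Maruyama (2026) addressed precision in the framework of Kawamura and Cook (2012). He proved that backpropagation through certified smooth networks is in $\mathrm{FP}_2$, as is a fixed number of optimizer updates (his Theorems 2–5). A count $k$ given in unary is admitted there under further certificates on the unrolled computation. For Adam, the square-root modulus used in that analysis doubles the required precision at every step. In the opposite direction, he showed that the gradient-flow endpoint of a planar $C^2$ potential needs $\Omega(2^{n/2})$ queries (his Theorem 7).

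This paper classifies the runs that lie between a few updates and the flow. We first observe that a unary count needs no precision certificates for the unrolled computation. Our main result, Theorem 1, then places runs with a *binary* count in $\mathrm{FP}_2$. The algorithm approximates the discrete iterate itself, including the effects of step size, momentum, batch order, and bias correction, while evaluating gradients at only polynomially many indices. It requires Gevrey derivative bounds, a periodic batch order, and a unary horizon parameter like the one in Maruyama's flow problem. None of these three requirements can be dropped.

Standard Adam (Kingma and Ba, 2015) puts its stabilizer outside the square root, so its update is not smooth where a second moment vanishes. Theorems 2 and 3 show that this makes its complexity quasi-polynomial, with upper and lower bounds that match up to a constant in the exponent.

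The closest earlier results concern analytic maps near the identity. Such a map is exponentially close to the time-one map of a flow (Neishtadt, 1984; Gelfreich and Vieiro, 2024), and analytic flows admit fast series solvers (see Bournez et al., 2012). These results give a route to plain gradient descent on analytic losses, and we claim no novelty for that special case. With momentum or adaptive scaling, the update of the full state need not be near the identity. For standard Adam, even the limiting vector field need not be $C^2$.

Sections 2 and 3 fix the computational model and the training runs. Section 4 gives the polynomial-time results, Section 5 treats standard Adam, and Section 6 collects the classification. Proofs, results on regularity, and further related work are in the appendices.

## 2 Complexity over represented spaces

We follow the conventions of Maruyama (2026). An input consists of a finite code $\kappa$, a precision request $1^n$, and an oracle name $\varphi$ that supplies dyadic approximations of the real data. Its size is
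$$S:=n+|\kappa|.$$
An operator is *uniformly $\mathrm{FP}_2$-computable* if one machine returns all output coordinates within $2^{-n}$, in time bounded by a second-order polynomial in $|\varphi|$ and $S$. Analytic bounds recorded in $\kappa$ are promises.

Vectors carry the maximum norm. For a map $F$ on a box, $\|D^jF\|$ is the supremum over the box of the norm of its $j$th derivative as a $j$-linear map. Products, quotients, and roots of vectors are coordinatewise.

A *gradient call* evaluates a mini-batch gradient at a dyadic point to a requested precision. It may be answered by an oracle or, for a certified network, by the $\mathrm{FP}_2$ backpropagation algorithms of Maruyama (2026, Theorems 2–4). In either case, $S^{O(1)}$ bit operations and calls, with queries of length $S^{O(1)}$, give uniform $\mathrm{FP}_2$-computability.

## 3 Training-run model

Let $J_0,\dots,J_{P-1}$ be mini-batch losses on a dyadic box $\Theta\subset\mathbb R^N$, and put $J_t=J_{t\bmod P}$. Full-batch training is the case $P=1$. Write
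$$g_t=\nabla J_t(\theta_t),\qquad Z_t(\beta)=\sum_{i=0}^t\beta^i .$$
Heavy-ball and Nesterov momentum are, respectively,
$$\theta_{t+1}=\theta_t-\eta\sum_{i\le t}\beta^{t-i}g_i,\qquad
\theta_{t+1}=\theta_t-\eta\Big(g_t+\beta\sum_{i\le t}\beta^{t-i}g_i\Big).\tag{1}$$
SGD is the case $\beta=0$. Adam is
$$\theta_{t+1}=\theta_t-\frac{\eta\, m_t}{\sqrt{v_t+\epsilon_0}+\epsilon},\qquad
m_t=\frac{\sum_{i\le t}\beta_1^{t-i}g_i}{Z_t(\beta_1)},\qquad
v_t=\frac{\sum_{i\le t}\beta_2^{t-i}g_i^2}{Z_t(\beta_2)}.\tag{2}$$
RMSProp takes $\beta_1=0$ and replaces $1/Z_t(\beta_2)$ by $1-\beta_2$. The *standard* versions have $\epsilon_0=0$.

The initial point, the learning rate $\eta\ge0$, and $\beta,\beta_1,\beta_2,\epsilon,\epsilon_0\in[0,1]$ are represented reals. The *horizon* of a run of $k$ updates is $\tau=\eta kZ_{k-1}(\beta)$ for (1) and $\tau=\eta k$ for (2).

**Definition 1 (Run parameter bundle).** Fix an integer $\sigma\ge1$. A run bundle contains $N$, $P$, and an integer $\Lambda\ge1$ in unary. It contains $k$, the box $\Theta$, and powers of two $B,R\ge1$ in binary, together with the network codes if the losses are explicit. It promises that
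$$\|D^j\nabla J_i\|\le BR^j(j!)^\sigma\quad(j\ge0),\qquad \tau BR\le\Lambda,\tag{3}$$
and that $\Theta$ contains the ball of radius $1/R$ about each of $\theta_0,\dots,\theta_k$.

A *radicand margin* for (2) is a supplied dyadic $v_{\min}\ge0$ that bounds every coordinate of every $v_t$ from below and satisfies $v_{\min}+\epsilon_0\ge(B/\Lambda)^2$.

The first condition in (3) is Gevrey regularity, and $\sigma=1$ is analyticity. When $\epsilon_0\ge(B/\Lambda)^2$, the margin holds with $v_{\min}=0$.

**Lemma 1 (Network certificates).** *Let each $J_i$ be the squared or softmax cross-entropy loss of a network of depth $\ell$. Allow dense, convolutional, residual, and soft-attention layers, layer normalization with a fixed positive stabilizer, and the activations tanh, logistic, softplus, SiLU, and GELU. If $X\ge2$ bounds the size of the forward program and all its values on $\Theta$, then the derivative bounds in (3) hold with $\sigma=1$ and $B,R\le X^{O(\ell)}$.*

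Thus $B$ and $R$ have polynomially many bits at every depth. At fixed depth, they are themselves polynomial in the network size and in the ranges of the parameters and data. One may then take $\Lambda$ polynomial in these quantities and $\tau$.

## 4 Long training runs are second-order polynomial-time

We begin with the regularity assumed by Maruyama (2026). Here the batch order is arbitrary, since $P$ may equal $k$.

**Proposition 1 (Unary iteration counts).** *Let $k$ be unary, and suppose that the iterates stay in $\Theta$. Let upper bounds on $\eta$, on the gradients, and on their Lipschitz constants be given in binary, together with a positive lower bound on $\epsilon$ in the case of (2). Then $\theta_k$ is uniformly $\mathrm{FP}_2$-computable for every optimizer of Section 3.*

The main theorem reduces the dependence on $k$ from polynomial to polylogarithmic.

**Theorem 1 (Binary iteration counts).** *Under a run bundle, $\theta_k$ is uniformly $\mathrm{FP}_2$-computable for SGD, heavy-ball momentum, and Nesterov momentum. The same holds for RMSProp and Adam with a radicand margin. The time bound is uniform over all decay parameters in $[0,1]$.*

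Because $1-\beta$ may be exponentially small, the optimizer may remember exponentially many gradients. The proof does not truncate this memory. It bounds high-order finite differences of the trajectory uniformly in $\beta$. These bounds show that, on each residue class modulo $P$, the gradients and updates are close to piecewise polynomials with polynomially many pieces. A contraction then computes the pieces.

**Remark 1 (Why the horizon and the order matter).** For $J(\theta)=\cos\theta$ and $\eta=1$, gradient descent stays at $0$ if $\theta_0=0$, whereas $\theta_k\ge1$ if $\theta_0=(2/3)^k$. An algorithm must therefore read $\Omega(k)$ bits of $\theta_0$, so $\Lambda$ cannot be binary. If an oracle chooses $J_t(\theta)=\pm\theta$ freely and $\eta=1/k$, then computing $\theta_k$ within $1/(2k)$ requires all $k$ signs. Hence the batch order cannot be unrestricted.

## 5 Standard Adam is quasi-polynomial-time

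With $\epsilon_0=0$, the radicand margin can fail when a gradient coordinate changes sign. The next theorem makes no assumption about such events.

**Theorem 2 (Upper bound without a margin).** *Consider standard Adam or RMSProp under a run bundle with*
$$\epsilon\ge B/\Lambda,\qquad \beta_1^2<\beta_2,\qquad(1-\beta_2)(1-\beta_1^2/\beta_2)\ge1/\Lambda.\tag{4}$$
*Then $\theta_k$ can be computed within $2^{-n}$ using $2^{O(\log^2S)}$ bit operations and oracle calls. Every query has length $S^{O(1)}$.*

The algorithm repeatedly linearizes the nonsmooth update around a smooth approximate run. Each round doubles the number of correct bits and multiplies the number of polynomial pieces by $S^{O(1)}$. The resulting exponent has the right order.

**Theorem 3 (Matching lower bound).** *Fix $\beta_1,\beta_2\in[0,1)$. Consider full-batch standard Adam or RMSProp with $\epsilon=1$, $\eta=1/k$, and $\theta_0=0$, on polynomial losses satisfying $\|D^jJ\|\le1$ on $[-2,2]^N$ for all $j\ge0$.*

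*(a) With value and gradient oracles, every deterministic algorithm for $\theta_k$ makes $2^{\Omega(\log^2S)}$ queries on some input of size at most $S$. In particular, the operator is not in $\mathrm{FP}_2$.*

*(b) If $J$ is given by an arithmetic formula included in $\kappa$, then a deterministic algorithm with running time $2^{o(\log^2S)}$ would refute the exponential time hypothesis.*

When $\beta_1^2<\beta_2$, these instances satisfy the hypotheses of Theorem 2 with $B=R=1$ and constant $\Lambda$. For any fixed $\epsilon_0>0$, Theorem 1 handles the same losses in polynomial time.

## 6 Classification of training runs

Table 1 summarizes the results. The last two rows are proved in Appendix B. Theorem 4 shows that Gevrey regularity is necessary even for gradient descent in the plane, and Theorem 5 determines the query complexity of Maruyama's flow problem.

Table 1: Deterministic complexity of training runs under the stated bundles.

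| Operator | Count | Regularity | Classification |
|---|---|---|---|
| All optimizers of Section 3 | unary | Lipschitz gradient | $\mathrm{FP}_2$ |
| SGD, heavy ball, Nesterov | binary | Gevrey | $\mathrm{FP}_2$ |
| RMSProp and Adam with a margin | binary | Gevrey | $\mathrm{FP}_2$ |
| Standard RMSProp and Adam | binary | Gevrey | $2^{\Theta(\log^2S)}$ |
| Oracle gradient descent | binary | non-Gevrey class | not in $\mathrm{FP}_2$ |
| Oracle gradient flow in the plane | flow | $C^2$ | $\Theta(2^n)$ queries |

## 7 Conclusion

For Gevrey losses, cyclic batches, and a polynomial scaled horizon, second-order polynomial time extends from a fixed number of smooth optimizer updates to exponentially many. Standard Adam and RMSProp have quasi-polynomial complexity instead. We have not optimized the polynomial exponents, which are large. The binary-count results do not cover freshly randomized batch orders, and the lower bounds concern deterministic algorithms.

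## A Proofs

We use two classical facts (Rivlin, 1990). Markov's inequality states that a polynomial $p$ of degree at most $d$ on an interval of length $\ell$ satisfies $\|p'\|\le2d^2\|p\|/\ell$. A polynomial of degree less than $q$ has supremum norm at most $1+\ln q$ times its largest absolute value at the $q$ Chebyshev nodes of the interval.

### A.1 Network certificates

Suppose that $F$ is holomorphic and bounded by $M$ on the complex ball of radius $r$ about each point of a box. Cauchy's formula for $F(x+z_1h_1+\dots+z_jh_j)$ on $|z_i|\le r/j$ gives
$$\|D^jF\|\le M(j/r)^j\le M(e/r)^jj!.\tag{5}$$

*Proof of Lemma 1.* Write the forward program as $O(\ell)$ stages, each of which appends new values to those already computed. Each stage is holomorphic and bounded by $X^{O(1)}$ on a complex ball of radius $X^{-O(1)}$ about its real argument:

- This is immediate for linear and bilinear stages.
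- The listed activations are holomorphic and $O(1+|z|)$ on $|\operatorname{Im}z|\le1$.
- For real $s$ and $\|h\|\le1/4$, we have $\sum_ie^{s_i+h_i}=(1+\xi)\sum_ie^{s_i}$ with $|\xi|<1/3$. This covers softmax and log-sum-exp.
- A perturbation of size $X^{-O(1)}$ changes the radicand of layer normalization by less than half the stabilizer.

By Cauchy's estimate, each stage is $X^{O(1)}$-Lipschitz on the ball of half that radius. Hence $J_i$ is holomorphic and bounded by $X+1$ on balls of radius $X^{-O(\ell)}$. Apply (5) and $\|D^j\nabla J_i\|\le\|D^{j+1}J_i\|$. □

### A.2 Unary iteration counts

The weights $w_i$ in $v_t=\sum_iw_ig_i^2$ are nonnegative with sum at most $1$, and the same holds for $m_t$. In each coordinate, $\sqrt{v_t+\epsilon_0}$ is the Euclidean norm of $(\sqrt{\epsilon_0},\sqrt{w_0}g_0,\dots,\sqrt{w_t}g_t)$. Two gradient histories therefore satisfy
$$\|m_t-m_t'\|,\ \ \big\|\sqrt{v_t+\epsilon_0}-\sqrt{v_t'+\epsilon_0}\big\|\ \le\ \max_{i\le t}\|g_i-g_i'\|.\tag{6}$$

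*Proof of Proposition 1.* Let the gradients be bounded by $B$ and be $L$-Lipschitz. By (6), the increment is a Lipschitz function of $(\theta_0,\dots,\theta_t)$. Its constant is at most $\eta L(k+1)$ for (1) and $\eta L(\epsilon^{-1}+B\epsilon^{-2})$ for (2). Let $K$ be the resulting certified bound.

Compute each new iterate within $\delta$ from the stored dyadic iterates, and clip it to $\Theta$. This computation has no nested square roots, so it takes time polynomial in $\log(1/\delta)$ and $|\kappa|$. The maximum error obeys $e_{t+1}\le(1+K)e_t+\delta$. Thus $\log_2(1/\delta)=n+O(k\log(2+K))$ suffices. □

### A.3 A normal form for smooth runs

The *strands* of an integer interval are its intersections with the residue classes modulo $P$. A sequence is *piecewise polynomial* if its index set is partitioned into intervals, called pieces, and it is given by rational polynomials on each strand of each piece.

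For $k'\le k$, consider the recurrence
$$\theta_{t+1}=\theta_t+\frac{u_t}{k},\qquad u_t=U(c_t,y_t),\qquad y=Wf,\qquad f_t=F_t(\theta_t),\qquad 0\le t<k'.\tag{7}$$
We assume the following, for an integer $L\ge1$.

- The maps $F_t=F_{t\bmod P}$ and $U$ can be evaluated on dyadic boxes that contain their exact arguments in (7). On these boxes, $\|D^jF_t\|,\|D^jU\|\le L^{j+1}(j!)^\sigma$ for all $j\ge0$.
- The sequence $c$ is an explicit piecewise polynomial of degree at most $d$, and $\|c_t\|\le L$.
- In each coordinate, $(Wf)_t=\omega_t\sum_{i\le t}\beta^{t-i}f_i$ for some $\beta\in[0,1]$. Either $\omega_t=1/Z_t(\beta)$, or $\omega_t$ is a constant in $[0,1/Z_{k-1}(\beta)]$.

**Proposition 2 (Compressed solution).** *Let $X$ be the sum of $n,L,d,P,\log_2k$, the dimensions, and the lengths of the box codes. One can compute $\theta_{k'}$ within $2^{-n}$, and a piecewise polynomial $\hat y$ with $\max_t\|\hat y_t-y_t\|\le2^{-n}$, with the following bounds.*

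1. *The number of operations and calls is polynomial in $X$ and the description length of $c$. Queries have length $X^{O(1)}$.*
2. *Each piece of $c$ is divided into $X^{O(1)}$ pieces of $\hat y$.*
3. *The degrees and coefficient lengths of $\hat y$ are $(n+L+\log_2k)^{O(1)}$, independently of $c$.*

The next two subsections prove this proposition. For an integer $q\ge3$ to be chosen later, put
$$\rho=32L^2q^\sigma(d+1),\qquad A=2q^4\rho^3,\qquad(\Delta x)_t=x_{t+P}-x_t .$$
For $1\le j\le q$, the $j$th derivatives of $F_t$ and $U$ have norm at most $\rho^j$. So does the $j$th derivative of the division map on $[-L,L]\times[1/4,1]$.

### A.4 Finite-difference envelopes

**Lemma 2 (Difference envelope).** *Let $t_0$ be the first index of a piece of $c$, and let $H$ be an integer with $A\le H\le k/(\rho P)$. If $t\ge t_0+4qHP$ and $t+qP$ lies in the piece, then*
$$\|\Delta^qx_t\|\le q!\,(2A/H)^q\qquad\text{for }x=f,y,u.$$

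*Proof.* Put $T=t+qP$ and $\lambda=2A/H$. For $0\le r\le q$, call a sequence $x$ *$(a,r)$-regular from $s$* if
$$\|\Delta^jx_i\|\le a\,(j-1)!\,\lambda^j\qquad(1\le j\le r,\ \ s\le i\le T-jP).$$
We call $a$ the amplitude.

*Composition.* Suppose that $x$ is $(a,r)$-regular from $s$ and $\rho a\le1$. Suppose also that $x_i$, for $s\le i\le T$, lies in a box on which $\|D^jF\|\le\rho^j$ for $1\le j\le q$. We claim that $F(x)$ is $(q\rho a,r)$-regular from $s$.

For $z\in[0,1]^j$, let $\bar x(z)=\prod_{l=1}^j(1+z_l\Delta)\,x_i$. This is a convex combination of $x_i,x_{i+P},\dots,x_{i+jP}$, and
$$\Delta^jF(x)_i=\int_{[0,1]^j}\partial_1\cdots\partial_jF(\bar x(z))\,dz .$$
For a nonempty set $E$ of variables, $\partial_E\bar x$ is a convex combination of the vectors $\Delta^{|E|}x_{i+lP}$ with $0\le l\le j-|E|$. The chain rule therefore bounds the integrand by
$$\sum_\pi(\rho a)^{|\pi|}\lambda^j\prod_{E\in\pi}(|E|-1)!\ \le\ \rho a\,j!\,\lambda^j,$$
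where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. Here we used $\sum_\pi\prod_{E\in\pi}(|E|-1)!=j!$, which counts permutations by their cycles. The claim follows. It also applies to $F_i(x_i)$, because $F_i$ does not change along a strand.

*Averaging.* Let $x$ be bounded by $\rho$ on $[0,T]$ and be $(a,r)$-regular from $s\ge0$, where $a\ge\rho/A$. Let $z_i=\omega\sum_{l\le i}\beta^{i-l}x_l$, where $0\le\omega Z_T(\beta)\le1$. We claim that $z$ is $(2qa,r)$-regular from $s+HP$.

Put $b=\beta^P$, $\alpha=1-b$, and $i_0=i-HP\ge s$. The recurrence for $z$ commutes with $\Delta$, so
$$\Delta^jz_i=b^H\Delta^jz_{i_0}+\omega\sum_{i_0<l\le i}\beta^{i-l}\Delta^jx_l .\tag{8}$$
The second term has norm at most $a(j-1)!\lambda^j$. For the first term, note that $\Delta z=-\alpha z+h$, where $h_i=\omega\sum_{l=1}^P\beta^{P-l}x_{i+l}$. Hence
$$\Delta^jz=(-\alpha)^jz+\sum_{l=0}^{j-1}(-\alpha)^{j-1-l}\Delta^lh .$$
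The total weight $w=\omega Z_{P-1}(\beta)$ in $h$ satisfies $w\sum_{l<H}b^l\le1$. The arithmetic–geometric mean inequality gives $wb^H\le b^{H/2}/H$. With $\zeta=2/H=\lambda/A$, we also have
$$\alpha^lb^{H/2}\le\alpha^le^{-\alpha H/2}\le l!\,\zeta^l .$$
Consequently
$$b^H\|\Delta^jz_{i_0}\|\le\rho\big(j!+(j-1)!\big)\zeta^j+a\sum_{l=1}^{j-1}(j-1-l)!\,(l-1)!\,\zeta^{j-l}\lambda^l\le(j+2)\,a\,(j-1)!\,\lambda^j .$$
Since $j+3\le2q$, the claim follows from (8).

*The sequence $c$.* Parametrize a strand of $[t_0,T]$ by consecutive integers. The parameter interval has length at least $H\ge2d^2$, and each of its points is within $1/2$ of an integer. Markov's inequality thus bounds the polynomial for $c$ by $2L$ on the real interval. Applying it $j$ more times gives
$$\|\Delta^jc_i\|\le2L(2d^2/H)^j\le(2\rho^2/A)\lambda^j .$$

*Induction on the order.* Put $s_r=t_0+(T-t_0)/4+rHP$. We show that $\theta$ is $(1/A,r)$-regular from $s_r$ for $r\le q$. The case $r=0$ is vacuous.

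Assume the statement for $r$. By composition, $f$ is $(q\rho/A,r)$-regular from $s_r$. A coordinate of $y$ with constant $\omega_t$ then has amplitude $2q^2\rho/A$ from $s_{r+1}$.

A coordinate with $\omega_t=1/Z_t(\beta)$ is the quotient of two averages with constant $\omega=1/Z_T(\beta)$, one of $f$ and one of the constant sequence $1$. For $i\ge s_0\ge T/4$, the denominator satisfies $Z_i/Z_T\ge(i+1)/(T+1)\ge1/4$. Composition with the division map shows that $(c,y)$ is $(2q^3\rho^2/A,r)$-regular from $s_{r+1}$. One more composition shows that $u$ is $(1,r)$-regular from $s_{r+1}$.

Finally, $\Delta\theta_i=k^{-1}\sum_{l=0}^{P-1}u_{i+l}$, while $\|u_i\|\le\rho$ and $\rho P/k\le\lambda/A$. Therefore $\|\Delta^{j+1}\theta_i\|\le j!\lambda^{j+1}/A$ for $0\le j\le r$, which closes the induction.

At $r=q$, this argument shows that $f,y,u$ are $(1,q)$-regular from $s_{q+1}$. The lemma follows because $s_{q+1}-t_0\le(t-t_0)/4+3qHP\le t-t_0$. □

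### A.5 Interpolation and contraction

*Proof of Proposition 2.*

*The mesh.* Divide each piece of $c$ into consecutive blocks. If the piece starts at $t_0$, the block starting at $s$ has length $P\max\{1,\lfloor H_s/(4A)\rfloor\}$, where
$$H_s=\Big\lfloor\min\Big\{\frac{s-t_0}{4qP},\ \frac{k}{\rho P}\Big\}\Big\rfloor .$$
The last block is truncated. Every other block has length at least $(8A)^{-1}\min\{(s-t_0)/(4q),\,k/\rho\}$. A piece therefore contains $O(A(\rho+q\log 2k))$ blocks.

Consider a strand of a block, with its $\ell$ points parametrized by $0,\dots,\ell-1$. If $\ell\le4q^3$, all its points are *nodes*. Otherwise call the strand *long*, and take as nodes the $q$ Chebyshev nodes of $[0,\ell-1]$, each moved to an integer of that interval at distance at most $1$.

By Markov's inequality, this move changes the value of a polynomial $p$ of degree less than $q$ by at most $\|p\|/(2q)$. Since $1+\ln q\le q$, we obtain
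$$\|p\|\le\Gamma\max_{\text{nodes}}|p|,\qquad\Gamma:=2+2\ln q .$$
In particular, the nodes are distinct. Let $I$ denote interpolation at the nodes, strand by strand. It has norm at most $\Gamma$, and $(Ix)_t$ depends only on nodes of index at most $t+k/(4A\rho)$.

On a long strand, $\ell\le H_s/(4A)$, so Lemma 2 applies with $H=H_s$. Newton's forward formula then approximates each of $f,y,u$ by a polynomial of degree less than $q$, with error at most $\binom{\ell}{q}q!(2A/H_s)^q\le2^{-q}$. Thus, at every index,
$$\|x_t-(Ix)_t\|\le\delta:=2\Gamma2^{-q}\qquad(x=f,y,u).\tag{9}$$

*The iteration.* Let $\Pi$ denote clipping to the relevant box. Given approximations $z_t$ of $\theta_t$ at the nodes, one sweep computes at the nodes
$$\tilde f_t=F_t(\Pi z_t),\qquad\tilde y_t=(WI\tilde f)_t,\qquad\tilde u_t=U(c_t,\Pi\tilde y_t),\qquad z_t^+=\theta_0+\frac1k\sum_{i<t}(I\tilde u)_i .$$
It also computes $z^+_{k'}$.

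Put $\chi=8\Gamma^2L^4$, and suppose that $\|z_t-\theta_t\|\le Ee^{\chi t/k}$ at all nodes. The maps $F_t$ and $U$ are $L^2$-Lipschitz, and $e^{\chi/(4A\rho)}\le2$. The weights in $(Wf)_t$ are nonnegative, have sum at most $1$, and involve no index beyond $t$. By (9),
$$\|\tilde y_t-y_t\|\le2\Gamma L^2Ee^{\chi t/k}+\delta,\qquad
\|(I\tilde u)_t-u_t\|\le\frac\chi2\,(E+2^{-q})\,e^{\chi t/k}.$$
We have $k^{-1}\sum_{i<t}e^{\chi i/k}\le e^{\chi t/k}/\chi$. A sweep evaluated within $2^{-q-1}$ therefore replaces $E$ by $E/2+2^{-q}$.

Start with a constant approximation of $\theta_0$, so that $E\le L+1$. After $q$ sweeps, $E\le(L+3)2^{-q}$. Perform one more sweep, and return $z^+_{k'}$ and $\hat y=I\tilde y$, with the node values of $\tilde y$ computed within $2^{-q}$. Both errors are at most $16\Gamma^2L^3e^\chi2^{-q}$. Since $\chi=O(L^4\log^2q)$, this is at most $2^{-n}$ for $q=C(n+L^4)^2$ with a suitable absolute constant $C$. This choice does not depend on $c$, and it proves items 2 and 3.

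*The cost of a sweep.* The values $\tilde y_t$ and $z_t^+-\theta_0$ are linear combinations of node values. Up to a factor $\omega_t\beta^l$ or $1/k$, the coefficient of a node on a long strand is
$$\sum_{i<\ell}b^{\ell-1-i}p(i).$$
Here $\ell\le k$, $b\in\{\beta^P,1\}$, and $p$ is a Lagrange polynomial whose rational coefficients have polynomial length. The sums $s_j(\ell)=\sum_{i<\ell}b^{\ell-1-i}i^j$ satisfy
$$s_j(\ell+\ell')=b^{\ell'}s_j(\ell)+\sum_{l\le j}\binom jl\ell^{j-l}s_l(\ell').$$
All $s_j(\ell)$ with $j<q$ are therefore obtained in $O(\log 2k)$ doubling steps. Each step amplifies errors by at most $(2k)^{O(q)}$, so $O(q\log^22k)$ guard bits suffice. The same method gives powers of $\beta$ and the normalizers $Z_t(\beta)\ge1$, without division by $1-\beta$. Short strands need only these last quantities. There are $X^{O(1)}$ nodes per piece and at most $k$ in total, which proves item 1. □

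### A.6 Binary iteration counts

*Proof of Theorem 1.* Use $R\theta$ as the parameter vector, and put $G_t(\theta)=\nabla J_t(\theta/R)/B$. Then $\|D^jG_t\|\le(j!)^\sigma$, and the product rule gives $\|D^j(G_t^2)\|\le2^j(j!)^\sigma$. We write each optimizer in the form (7), with $c=0$ and $k'=k$.

For SGD and heavy-ball momentum, take $F_t=G_t$, $\omega=1/Z_{k-1}(\beta)$, and $U=-\tau BR\,y$. For Nesterov momentum, add a second copy $y'$ with decay $0$ and the same $\omega$, and take $U=-\tau BR(y'+\beta y)$. In these cases $L=O(\Lambda)$.

For Adam and RMSProp, take $F_t=(G_t,G_t^2)$, $y=(m,v)$, and
$$U=-\frac{\tau R\,m}{\sqrt{v+\epsilon_0/B^2}+\epsilon/B}\qquad\text{on }[-1,1]^N\times[v_{\min}/B^2,1]^N .$$
The radicand is at least $\Lambda^{-2}$. Hence $U$ is holomorphic and bounded by $3\Lambda^2$ on complex balls of radius $1/(2\Lambda^2)$, and (5) gives $L=O(\Lambda^2)$.

In every case $U$ can be evaluated in polynomial time from the names of the hyperparameters. Proposition 2 applies with $X=S^{O(1)}$. □

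### A.7 The upper bound for standard Adam

*Proof of Theorem 2.* Rescale as in Appendix A.6, and write $\epsilon$ for $\epsilon/B$. Mark the true run with a star. Its update is
$$u_t^*=-\frac{a\,m_t^*}{\sqrt{v_t^*}+\epsilon},\qquad a=\tau R\le\Lambda,\qquad\epsilon\ge1/\Lambda .$$
The unit ball about each $\theta_t^*$ lies in the rescaled box. By Cauchy–Schwarz and (4), every gradient history satisfies, coordinatewise,
$$m_t^2\le\Big(\sum_{i\le t}(\beta_1^2/\beta_2)^{i}\Big)\sum_{i\le t}\beta_2^{t-i}g_i^2\le\Lambda v_t.\tag{10}$$

Put $K=8\Lambda^4$, $p=n+4K$, $\delta=2^{-p}$, and $\iota=\delta/K$. Then $16Ke^{2K}\delta\le1$. If $k<K^2$, use Proposition 1. Otherwise, divide the run into $O(K^2)$ consecutive windows of at most $k/K^2$ steps.

*Surrogate runs.* Consider (7) with $F_t=(G_t,G_t^2)$, the averages of the optimizer, and
$$U(c,m,v)=c^{(0)}+c^{(1)}m+c^{(2)}v,\qquad\|c\|\le2\Lambda^4 .$$
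This is a smooth run with $L=O(\Lambda^4)$. Define the *defect* of $c$ at $t$ as $\|U(c_t,y_t^*)-u_t^*\|$. The error $e_t=\max_{i\le t}\|\theta_i-\theta_i^*\|$ satisfies
$$e_{t+1}\le(1+K/k)\,e_t+(\text{defect at }t)/k .$$
Suppose that the defect is at most $2\delta$ on all completed windows and at most $D\le K$ on the current window. Through the end of the current window,
$$e_t\le2e^K\delta+2D/K^2<1 .\tag{11}$$
By induction on $t$, the surrogate run stays in the box, so Proposition 2 applies to it.

*Improving the coefficients.* Let $(m,v)$ be the exact moments of the surrogate run at time $t$, and put $r=\sqrt{v+\iota^2}$. Define
$$\bar c^{(1)}=-\frac a{r+\epsilon},\qquad\bar c^{(2)}=\frac{am}{2r(r+\epsilon)^2},\qquad\bar c^{(0)}=-\bar c^{(2)}v.\tag{12}$$
By (10), $\|\bar c\|\le\Lambda^4$, however small $r$ is.

Let $h(m,r)=-am/(r+\epsilon)$ and $r^*=\sqrt{v^*+\iota^2}$. Since $v^*-v=2r(r^*-r)+(r^*-r)^2$,
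$$U(\bar c,m^*,v^*)=h+h_m\,(m^*-m)+h_r\,(r^*-r)+\bar c^{(2)}(r^*-r)^2,$$
where $h$ and its partial derivatives are taken at $(m,r)$.

By (6), both $m^*-m$ and $r^*-r$ have norm at most $e_t$. On $|m|\le1$, $r\ge0$ we have $h_{mm}=0$, $|h_{mr}|\le\Lambda^3$, and $|h_{rr}|\le2\Lambda^4$. Taylor's theorem shows that the last display is within $3\Lambda^4e_t^2$ of $h(m^*,r^*)$. That value is within $\Lambda^3\iota\le\delta/2$ of $u^*$.

Consequently, any sequence within $\delta/6$ of $\bar c$ has defect at most $Ke_t^2+\delta$. One *round* replaces $c$ by such a sequence on the current window only. By (11), the new defect bound satisfies
$$D'\le8D^2/K^3+8Ke^{2K}\delta^2+\delta\le(D/K)^2+\tfrac32\delta .$$
Start each window with $c=0$, for which $D\le\Lambda^2\le K/8$. After $j\ge1$ rounds, $D\le2^{-2^j}+\frac74\delta$. After $\lceil\log_2(p+2)\rceil=O(\log S)$ rounds, $D\le2\delta$, and the window is complete. When all windows are complete, $e_k\le2e^K\delta\le2^{-n-1}$. A last application of Proposition 2 gives the output.

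*The cost of a round.* On $|m|\le2$, $-\iota^2/2\le v\le2$, the functions (12) have first derivatives bounded by $\delta^{-O(1)}$. It therefore suffices to evaluate them on the output $\hat y=(\hat m,\hat v)$ of Proposition 2 at precision $O(p)$.

A piece of $\hat y$ carries $NP$ polynomials $w=\hat v+\iota^2$, whose values on their strands lie in $[\iota^2/2,4]$. Cut the piece wherever one of them crosses one of the $O(p)$ powers of two in this range. There are $S^{O(1)}$ cuts, and polynomial-time real root isolation finds them. On each resulting strand, each coordinate of $w$ stays in an interval $[2^j,2^{j+1}]$.

In the variable $x=2^{-j}w-3/2\in[-1/2,1/2]$, the functions
$$\frac1{\sqrt w+\epsilon},\qquad\frac1{\sqrt w\,(\sqrt w+\epsilon)^2}$$
are holomorphic and bounded by $\delta^{-O(1)}$ on $|x|\le1$. Replace them by Taylor polynomials of degree $O(p)$, and round the coefficients and $a$ to $O(p)$ bits. Substitution in (12) gives a piecewise polynomial within $\delta/6$ of $\bar c$.

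By item 3 of Proposition 2, its degrees and coefficient lengths are $S^{O(1)}$, with a bound independent of the round. By item 2, a round multiplies the number of pieces in the current window by $S^{O(1)}$. Each window starts as one piece and receives $O(\log S)$ rounds. Thus $c$ always has description length $2^{O(\log^2S)}$, and item 1 completes the proof. □

### A.8 The lower bound for standard Adam

*Proof of Theorem 3.* Let $d$ be a large integer and $r=2^d$. The symbol $\Xi$ denotes bounds of the form $2^{d^{O(1)}}$, which may change from line to line. Note that $\Xi2^{-r}\to0$. Put
$$\phi(w)=\frac w{1+|w|},\qquad\psi(w)=w|w| .$$
Since $\phi(w)=w-\psi(w)+O(|w|^3)$,
$$2\phi(w)-\phi(2w)=2\psi(w)+O(|w|^3).\tag{13}$$

*Step 1: the limiting flow.* Each step has norm at most $1/k$. The iterates therefore stay in $[-1,1]^N$, and $\|g_t-g_i\|\le(t-i)/k$. For Adam, the weights of $m_t$ and $v_t$ sum to $1$ and decay geometrically. The triangle inequality in the weighted $\ell^1$ and $\ell^2$ norms gives
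$$m_t=g_t+O(1/k),\qquad\sqrt{v_t}=|g_t|+O(1/k).$$
For RMSProp the second estimate has a further error of at most $\beta_2^{t+1}$, which is summable. The usual Euler estimate now gives $\theta_k=\theta(1)+O(1/k)$, where
$$\theta'=-\phi(\nabla J(\theta)),\qquad\theta(0)=0.\tag{14}$$
The implied constants depend only on $\beta_1$ and $\beta_2$.

*Step 2: a curve that visits $r^d$ patterns.* Take the trapezoid with vertices $(1/8,0)$, $(3/8,1)$, $(5/8,1)$, $(7/8,0)$, extended by zero. Let $b$ be its convolution with the uniform quadratic B-spline of integral $1$ supported on $[-1/32,1/32]$.

The function $b$ is $C^3$, is supported in $(0,1)$, has range $[0,1]$, and satisfies $|b'|\le4$. Wherever its value lies in $[1/4,3/4]$, it is locally affine with slope $\pm4$. A uniform quadratic B-spline is a multiple of a third difference of $\psi$, so $b''$ is a rational linear combination of $16$ shifts of $\psi$.

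Divide $[1/4,3/4]$ into equal intervals $I_1,\dots,I_r$, and let $b_a$ be $b$ rescaled from $[0,1]$ to $I_a$. For $t\in[0,1]$ and $1\le i\le d$, define
$$z_0=t,\qquad e_{i,a}=b_a(z_{i-1}),\qquad z_i=\sum_ae_{i,a}.$$
At any time and for each $i$, at most one $e_{i,a}$ is nonzero. Also, $\sum_ab_a$ maps each $I_a$ onto $[0,1]$. Choosing preimages backwards from $z_d=1$, we find for each $\mathbf a\in\{1,\dots,r\}^d$ a time at which
$$e_{i,a_i}\ge1/4\quad\text{for all }i.\tag{15}$$

By induction, $z_i$ is locally affine with slope $\pm(8r)^i$ wherever its value lies in $[1/4,3/4]$. Since $b_a$ is supported in that interval,
$$e_{i,a}''=(8r)^{2(i-1)}\,b_a''(z_{i-1}),\qquad e_{i,a}(0)=e_{i,a}'(0)=0.\tag{16}$$

*Step 3: a layered system.* We generate these functions by a system
$$x_j'=\psi(p_j(x)),\qquad x_j(0)=0,\tag{17}$$
in which $p_j$ depends only on variables of earlier layers. The first layer is $z_0'=\psi(1)$. Each level $i$ adds two layers.

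The first of the two integrates the $16r$ shifts of $\psi(z_{i-1})$ that occur in (16). This makes every $e_{i,a}'$ a linear form in the variables. The second integrates $\psi(C+e_{i,a}')$ and $\psi(C-e_{i,a}')$, where $C=(8r)^d\ge|e_{i,a}'|$. The difference of these integrands is $4Ce_{i,a}'$, so $e_{i,a}$ and $z_i$ become linear forms as well.

So far there are $2d+1$ layers and $O(rd)$ variables, and each $p_j$ is affine with coefficients bounded by $\Xi$. Add a last variable $x_*$. Its polynomial $p_*$ will be a polynomial in the $e_{i,a}$ of degree at most $d^2$. It will have absolute coefficient sum at most $\Xi$ and be nonnegative along the curve.

All variables are bounded by $\Xi$, and $p_*$ is $\Xi$-Lipschitz in time. If $p_*$ vanishes along the curve, then $x_*(1)=0$. If $p_*\ge4^{-d^2}$ at some time, then $x_*(1)\ge1/\Xi$.

*Step 4: realization by a loss.* Give the variables in layer $l\le2d+1$ the scale $\gamma_j=2^{-r5^{l-1}}$. Let the scale $\gamma_*$ be the $5d^2$th power of the scale of layer $2d+1$. For each variable introduce two parameters $\xi_j,\zeta_j$, and put
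$$X_j=\frac{2\xi_j-\zeta_j}{2\gamma_j^2},\qquad J=-\sum_j\gamma_j(\xi_j+2\zeta_j)\,p_j(X).$$
By the choice of scales, $J$ has absolute coefficient sum at most $\Xi2^{-r}$. Its degree is at most $d^2+1$. For large $d$, all its derivatives therefore have norm at most $1$ on $[-2,2]^N$.

The flow (14) stays in $[-1,1]^N$ and reads
$$\xi_j'=\phi\big(\gamma_jp_j(X)+s_j\big),\qquad\zeta_j'=\phi\big(2\gamma_jp_j(X)-s_j/2\big),$$
where
$$s_j=\gamma_j^{-2}\sum_l\gamma_l(\xi_l+2\zeta_l)\,\partial_jp_l(X).$$
Only later layers contribute to $s_j$, and they have $\gamma_l\le\gamma_j^5$. As long as $\|X-x\|\le1$, we get $|s_j|\le\Xi\gamma_j^3$, and (13) gives
$$|X_j'-\psi(p_j(X))|\le\Xi2^{-r}.$$
Compare this with (17), one layer at a time. Each of the $2d+2$ layers multiplies the error by at most $\Xi$. Hence $\|X-x\|\le\Xi2^{-r}<1$, and by continuity this estimate holds on all of $[0,1]$.

Take $n=\log_2k=r+2\log_2(1/\gamma_*)$. Then $S=2^{O(d)}$. By Step 1, an approximation of $\theta_k$ within $2^{-n}$ determines $x_*(1)$ within $\Xi2^{-r}$. It therefore distinguishes the two cases at the end of Step 3.

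*Step 5: oracle losses.* For a real tensor $T$ with $r^d$ entries of absolute value at most $1$, put
$$f_T=\sum_{\mathbf a}T_{\mathbf a}\prod_{i=1}^de_{i,a_i}.$$
Let $J_T$ be the loss obtained from $p_*=f_T^2$. Run the algorithm on the loss with $T=0$, and suppose that it makes fewer than $r^d$ queries.

The conditions $f_T(X)=0$ at the queried points are homogeneous linear equations in $T$. They have a solution with $\max_{\mathbf a}|T_{\mathbf a}|=1$. The two losses differ by a multiple of $f_T(X)^2$, so their values and gradients agree at every query. They have names on which the algorithm returns the same output.

By (15), however, $f_T^2\ge4^{-2d}\ge4^{-d^2}$ at some time. This contradicts Step 4. At least $r^d=2^{d^2}$ queries are needed, which proves (a).

*Step 6: explicit losses.* Under the exponential time hypothesis, 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). Split a graph with $d\lfloor d/2\rfloor$ vertices into $d$ equal groups. Each group has at most $3^{d/2}\le r$ colourings, which we index by $a$. Let $E_{ij}$ be the set of pairs of indices that properly colour the union of groups $i$ and $j$, and take
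$$p_*=\prod_{i<j}\ \sum_{(a,a')\in E_{ij}}e_{i,a}\,e_{j,a'} .$$
If the graph is not 3-colourable, then $p_*$ vanishes along the curve. Otherwise $p_*\ge4^{-d^2}$ at some time, by (15). A formula for $J$ can be written in time $2^{O(d)}$. An algorithm with running time $2^{o(\log^2S)}$ would thus decide colourability in time $2^{o(d^2)}$. This proves (b). □

## B Additional Results

We use the planar class of Maruyama (2026, Theorem 7). Let $\Theta=[-1,3]\times[-1,1]$. The class $\mathcal C$ consists of the potentials $V$ that are $C^2$ near $\Theta$ and satisfy
$$|V|\le4,\qquad\|\nabla V\|\le2,\qquad\|\nabla^2V\|_{\infty\to\infty}\le2\qquad\text{on }\Theta,$$
and whose gradient flow from the origin stays in $[-1/2,5/2]\times[-1/2,1/2]$ up to time $2$. Potentials are named by value and gradient oracles, and $E(V)$ is the position at time $2$.

Gradient descent from the origin with $\eta=2/k$ and $k\ge2^9$ follows the flow within $2e^4/k<1/4$, by the Euler estimate. In particular, its iterates stay at distance at least $1/4$ from the boundary of $\Theta$.

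### B.1 The Gevrey threshold

For a positive log-convex sequence $M=(M_j)_{j\ge0}$, let $\mathcal C_M$ consist of the potentials $V(s,z)=-s+Y(s,z)$ in $\mathcal C$ with $\|D^jY\|\le M_j$ for all $j$.

**Theorem 4 (Exact regularity threshold).** *The following are equivalent.*

1. *There are $C$ and $\sigma$ with $M_j\le C^{j+1}(j!)^\sigma$ for all $j$.*
2. *The $k$th gradient-descent iterate, with $\eta=2/k$ and $k\ge2^9$ in binary, is $\mathrm{FP}_2$-computable on $\mathcal C_M$.*
3. *The endpoint $E$ is $\mathrm{FP}_2$-computable on $\mathcal C_M$.*

*Proof.* Theorem 1 shows that 1 implies 2. Taking $k=2^{n+9}$ shows that 2 implies 3.

Assume 3. On a name of $V_0=-s$ with linear length function, the algorithm makes at most $Q=n^c$ queries, for some integer $c\ge1$ and all large $n$. Let $s_1,\dots,s_Q$ include all queried first coordinates. Let $g$ be $\prod_i\sin^2\pi(s-s_i)$, normalized to have maximum $1$.

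This is a nonnegative trigonometric polynomial of period $1$ and degree $Q$. Bernstein's inequality gives $\|g^{(j)}\|\le(2\pi Q)^j$, and hence $\int_0^1g\ge1/(2\pi Q)$. Put
$$h(x)=\inf_jM_jx^{-j},\qquad x=8Q,\qquad\delta=\min\{h(x),\,1/(8x^2)\},\qquad Y=-\delta z\,g(s).$$
Then $\|D^jY\|\le\delta(2\pi Q+1)^j\le\delta x^j\le M_j$.

The flow of $-s+Y$ satisfies $z'=\delta g(s)$ and $|s'-1|\le1/8$. Thus this potential lies in $\mathcal C_M$, and
$$z(2)\ge\tfrac89\,\delta\int_0^1g\ge\delta/x .$$
Both $Y$ and $\nabla Y$ vanish at all queries, so $\delta/x\le2^{1-n}$. For large $n$ this forces $h(8n^c)\le2^{-n/2}$. Since $h$ is nonincreasing, $h(x)\le\exp(-x^{1/(2c)})$ for all large $x$.

By log-convexity, $x_j=M_{j+1}/M_j$ is nondecreasing, and $M_j=x_j^jh(x_j)$. If $(x_j)$ is bounded, then $M_j$ grows at most exponentially. Otherwise, for large $j$,
$$M_j\le\sup_{x>0}x^j\exp(-x^{1/(2c)})=(2cj/e)^{2cj}\le(2c)^{2cj}(j!)^{2c}.$$
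In both cases 1 holds. □

### B.2 Optimal query complexity for $C^2$ potentials

**Theorem 5 (Tight endpoint bound).** *The deterministic query complexity of computing $E$ on $\mathcal C$ within $2^{-n}$ is $\Theta(2^n)$. More precisely, if $Q\ge1$ queries suffice, then $Q\ge2^n/2240$.*

*Proof.* Euler's method with $2^{n+9}$ sufficiently accurate steps gives the upper bound.

For the lower bound, run the algorithm on $V_0=-s$. Divide $[0,1]$ into $2Q$ open intervals of length $h=1/(2Q)$. At least $Q$ of them contain no queried first coordinate. Let $a_i$ be the left endpoints of these intervals.

We use Maruyama's bump $b(u)=u^3(1-u)^3$ on $[0,1]$, extended by zero. It is $C^2$ and satisfies
$$\int b=\tfrac1{140},\qquad|b|\le\tfrac1{64},\qquad|b'|\le\tfrac3{16},\qquad|b''|\le\tfrac32 .$$
Put
$$f(s)=\sum_ih\,b\Big(\frac{s-a_i}h\Big),\qquad V(s,z)=-s-h\,f(s)\sin(z/h).$$
The Hessian has absolute row sums at most $3/2+3/16<2$, and the value and gradient bounds of $\mathcal C$ hold. The flow is
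$$s'=1+hf'(s)\sin(z/h),\qquad z'=f(s)\cos(z/h).$$
Up to time $2$, we have $|z|\le h/32$ and $|s'-1|\le1/100$. Hence $V\in\mathcal C$, and
$$z(2)\ge\frac12\int_0^1f\ge\frac{Qh^2}{280}=\frac1{1120\,Q}.$$
The potentials $V$ and $V_0$ have equal values and gradients at all queries. Therefore $1/(1120Q)\le2^{1-n}$. □

## C Additional related work

Kawamura et al. (2012) related Gevrey's hierarchy to the uniform complexity of operators such as maximization and integration. Their work motivates both condition (3) and the form of Theorem 4. The adversary arguments in Appendix B follow information-based complexity for initial-value problems (see Kacewicz, 2004). Theorem 5 modifies Maruyama's construction by also rescaling the transverse coordinate.

Multi-revolution methods approximate many compositions of a near-identity map by a few (Calvo et al., 2004). Cattaneo and Shigida (2025) approximate heavy-ball momentum by a memoryless iteration to any fixed order. Theorem 1 needs an order that grows with $n$ and bounds that remain valid as $\beta\to1$. Bournez (2026) proves PSPACE-completeness of robust prediction for Euler iterations of a fixed polynomial field with a binary horizon, which complements Remark 1.

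Several of our tools are classical. The solver combines Picard iteration in a Chebyshev basis (Clenshaw and Norton, 1963) with geometrically graded meshes (Schwab, 1998). The rounds in Theorem 2 are a form of quasilinearization (Bellman and Kalaba, 1965). In Theorem 3, the small-step limit (14) is known (Ma et al., 2022), and the iterated zigzag is a smoothed form of the construction of Telgarsky (2016). Storing logarithmically many levels at geometrically spaced digit positions is an idea of Kawamura et al. (2014).
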